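\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vc}{\boldsymbol{\chi}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

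\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{How Much Quantization Regularizes:\\ Sharp NTK Spectrum of Deep Binary Weight Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yin and Wang showed that the neural tangent kernel (NTK) of a network with one stochastically rounded binary layer has exponentially decaying eigenvalues, up to polynomial factors and at degrees much larger than the input dimension. They left deeper networks open. We treat any depth and any rounding grid. We first prove that BinaryConnect converges, as the width grows, to kernel gradient descent with an explicit kernel. We then determine every eigenvalue of this kernel up to a constant factor, uniformly in the degree $k$, the dimension $d$ and the number of bits, and we find the exact leading term. In fixed dimension the eigenvalues have order $k^{-(d+1)/2}q^k$ with $q=v/(1+\sqrt{1-v^2})$, where $1-v>0$ is the fraction of the variance of a first-layer weight that is due to rounding. The reproducing kernel Hilbert space (RKHS) is that of a multiquadric kernel, and it depends only on how the first layer is quantized. Finally, we give matching upper and lower bounds on the in-sample generalization gap at infinite width. Until it saturates, the gap grows polylogarithmically with training time if the first layer is quantized, and polynomially otherwise.
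\end{abstract}

\section{Introduction}

Rounding the weights of a neural network saves memory and computation, and it has long been thought to regularize training as well \citep{bc}. \citet{zyw} gave this belief a mathematical form. They studied a wide ReLU network with one hidden layer of stochastically rounded binary weights, and approximated it by a smooth ``quasi neural network''. Their main result (Theorem 12) states that the eigenvalue $u_k$ of its NTK on spherical harmonics of degree $k\gg d$ satisfies
\begin{equation}\label{eq:old}
\mathrm{Poly}_1(k)\,C^{-k}\le u_k\le \mathrm{Poly}_2(k)\,C^{-k}.
\end{equation}
With real weights the rate is $k^{-d}$, so the binary network has the smaller RKHS.

The bound \eqref{eq:old} does not identify the RKHS, because the polynomial factors are undetermined. It does not cover degrees below $d$, and it does not describe how exponential decay turns into polynomial decay as bits are added. \citet{zyw} also asked whether more layers increase the expressive power, and what happens when activations are quantized.

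Our approach is to compare two independent roundings of the same real-valued parameters. These form a pair of ordinary ReLU networks with correlated weights, so no surrogate network is needed. The contributions are the following.
\begin{itemize}
\item For any depth and any rounding grids, any fixed number of steps of BinaryConnect converges to kernel gradient descent with Gaussian output noise (Theorem~\ref{thm:train}). The theorem concerns the discrete algorithm itself, including clipping.
\item We give an explicit expression that matches $u_k$ up to a constant factor for all $k\ge1$, all $d\ge2$ and all bit widths, together with the exact leading constant (Theorem~\ref{thm:main}). Even for one binary layer this sharpens \eqref{eq:old}, and it corrects the base obtained in the proof of \eqref{eq:old}.
\item The RKHS does not depend on the depth or on the precision of any layer after the first (Corollary~\ref{cor:rkhs}). For the kernel at initialization, it is also unchanged by stochastic rounding of the hidden activations (Proposition~\ref{prop:act}).
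\item We determine the in-sample generalization gap up to a constant factor, as a function of the sample size, the training time and the precision (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Related work}

\paragraph{Quantized neural networks.}
The closest work is \citet{zyw}, whose model we extend. \citet{stamatescu} derived mean-field correlation maps for continuous surrogates of deep stochastic binary networks. The first line of our recursion \eqref{eq:rec} is the ReLU analogue of one of their maps. \citet{daliri} studied kernel behavior of two-layer networks with deterministic sign quantization, and \citet{ying} studied the generalization of straight-through training of two-layer networks through algorithmic stability. We know of no earlier result on the NTK spectrum of a deep network with stochastically rounded weights.

\paragraph{Theory of deep learning and NTK.}
Wide networks with real weights follow kernel dynamics \citep{jacot,lee}. For ReLU, the RKHS on the sphere is that of the Laplace kernel at every depth \citep{geifman,chenxu,bb}. For infinitely smooth non-polynomial activations, \citet{hs} showed that the RKHS lies in every Sobolev space, without giving a rate. \citet{murray} studied the spectrum of the NTK through its power series. For dot-product kernels with Taylor coefficients of order $r^p$, \citet{sh} proved $c(r/4)^k\le u_k\le Cr^k$, which leaves an exponential gap.

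We borrow from \citet{chenxu} the idea of reading the Taylor coefficients of a deep NTK from its singularities. The asymptotic part of Lemma~\ref{lem:taylor} adapts their full-precision computation. Spherical expansions of the standard radial basis functions, and their decay in fixed dimension, are classical \citep{baxter}. Here we need an estimate that is uniform in the degree, the dimension and the shape parameter, which we prove in Lemma~\ref{lem:laplace}.

\section{Preliminary}

\subsection{Kernels on the sphere}
Let $d\ge2$. Let $Y_{k,j}$, $j\le N(d,k)$, be the spherical harmonics of degree $k$, orthonormal for the uniform probability measure on $\Sph$. A continuous positive semidefinite dot-product kernel decomposes as
\begin{equation}\label{eq:mercer}
\cK(\langle\vx,\vx'\rangle)=\sum_{k\ge0}u_k\sum_{j=1}^{N(d,k)}Y_{k,j}(\vx)Y_{k,j}(\vx').
\end{equation}
Its RKHS $\cH_\cK$ has squared norm $\sum_k\|\Pi_kf\|_{L^2}^2/u_k$, where $\Pi_k$ projects onto degree $k$.

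\subsection{Arc-cosine and multiquadric kernels}
Let $\psi(x)=\max(x,0)$ and $\psi'(x)=\mathbf 1\{x>0\}$. For standard Gaussians $Z,Z'$ with correlation $\rho$ we have $\E[\psi'(Z)\psi'(Z')]=\kappa_0(\rho)/2$ and $\E[\psi(Z)\psi(Z')]=\kappa_1(\rho)/2$ \citep{cho}, where
\[
\kappa_0(\rho)=\frac12+\frac{\arcsin\rho}{\pi},\qquad
\kappa_1(\rho)=\rho\,\kappa_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}.
\]
Since $\kappa_1'=\kappa_0$, both functions have nonnegative Taylor coefficients. For $0<v\le1$ define
\begin{equation}\label{eq:mq}
\cM_v(t)=2-\sqrt{1-vt}=\sum_{p\ge0}\omega_p(vt)^p,\qquad \omega_p>0,\quad \omega_p\sim\frac{p^{-3/2}}{2\sqrt\pi}.
\end{equation}
On the sphere, $1-v\langle\vx,\vx'\rangle=\frac v2(\|\vx-\vx'\|^2+h^2)$ with $h^2=2(1-v)/v$. Thus $\cM_v$ is an affine function of the multiquadric with shape parameter $h$.

\subsection{Training neural networks with quantized weights}
A \emph{grid} is a finite set $\cG\subset[-1,1]$ containing $\pm1$. Binary weights correspond to $\cG=\{-1,1\}$. Let $U$ be uniform on $(0,1)$. If $\theta$ lies between adjacent grid points $g<g'$, stochastic rounding returns $Q(\theta,U)=g'$ when $U\le(\theta-g)/(g'-g)$, and $Q(\theta,U)=g$ otherwise. The map $Q$ is nondecreasing in $\theta$, and $\E_UQ(\theta,U)=\theta$.

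BinaryConnect \citep{bc} stores a real buffer $\theta$ for each quantized weight. At step $s=0,1,\dots$ it rounds all buffers using a fresh array $U^s$ of independent uniform variables, which gives a network $\hat y^s$. With training data $(\vx^{(i)},z^{(i)})_{i\le m}$, the real parameters $\Theta$ are updated by
\begin{equation}\label{eq:bc}
\Theta(s+1)=\mathrm{clip}\Big(\Theta(s)-\frac\eta m\sum_{i=1}^m\loss'\big(\hat y^s(\vx^{(i)}),z^{(i)}\big)\,\nabla\hat y^s(\vx^{(i)})\Big).
\end{equation}
Here $\nabla$ is computed by backpropagation at the rounded weights, and $\mathrm{clip}$ projects each buffer of a quantized weight onto $[-1,1]$. We assume that $\loss'$, the derivative in the first argument, is continuous in that argument.

\section{Approximation of deep binary weight neural networks}

\subsection{Notations}
The network has $L\ge1$ ReLU layers of width $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The symbols $O_P$ and $o_P$ refer to $n\to\infty$ with everything else fixed. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$.

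\subsection{Problem statement}
As in \citet{zyw}, the input $\vx\in\Sph$ first passes through a frozen linear layer $W_0\in\R^{n\times d}$, and the output layer is not quantized. For constants $c_\ell>0$ and $\beta\ge0$, and for $\ell=1,\dots,L$,
\[
\vx_1=W_0\vx,\qquad
\vy_\ell=\sqrt{\frac{c_\ell}{n}}\,W_\ell\vx_\ell+\beta\vb_\ell,\qquad
\vx_{\ell+1}=\psi(\vy_\ell),\qquad
y=\frac{\va^\top\vx_{L+1}}{\sqrt n}+\beta b_{L+1}.
\]
Each layer $\ell\in\{1,\dots,L\}$ is either \emph{quantized}, with $W_{\ell,ij}=Q(\theta_{\ell,ij},U_{\ell,ij})$ for a grid $\cG_\ell$, or \emph{full precision}, with $W_{\ell,ij}=\theta_{\ell,ij}$. By the first layer we mean $\ell=1$. The trainable parameters $\Theta$ are the $\theta_{\ell,ij}$, the biases and $\va$.

\begin{assumption}\label{ass:init}
The initial parameters are independent. The entries of $W_0$ and $\va$ are standard Gaussian, and the biases are zero. In each layer the $\theta_{\ell,ij}$ have a common centered sub-Gaussian law of positive variance, which does not depend on $n$. In a quantized layer this law is supported in $[-1,1]$, and $P(\dist(\theta_{\ell,ij},\cG_\ell)\le r)=O(r)$ as $r\to0$.
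\end{assumption}

Any bounded density on $[-1,1]$ satisfies the last condition. At initialization, put
\[
\mu_\ell=\E[W_{\ell,ij}^2],\qquad v_\ell=\E[\theta_{\ell,ij}^2]/\mu_\ell\in(0,1].
\]
Then $v_\ell$ is the correlation between two independent roundings of one buffer. It equals $\Var[\theta_{\ell,ij}]$ in a binary layer, and it equals $1$ exactly when the layer is full precision.

\subsection{Two roundings of the same network}
Let $y^s$ be the network obtained by rounding the \emph{initial} parameters with $U^s$. Set $c_{L+1}=\mu_{L+1}=v_{L+1}=1$ and
\[
\sigma_1^2=c_1\mu_1,\qquad \sigma_{\ell+1}^2=\tfrac12c_{\ell+1}\mu_{\ell+1}\sigma_\ell^2,\qquad
\alpha_\ell=\tfrac12c_{\ell+1}\sigma_\ell^2,\qquad \gamma_\ell=\tfrac12c_{\ell+1}\mu_{\ell+1}v_{\ell+1}.
\]
The NTK of the quantized network is the function $\cK=\cK_{L+1}$ of $t=\langle\vx,\vx'\rangle$ given by
\begin{equation}\label{eq:rec}
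\begin{aligned}
\rho_1&=v_1t,&\qquad \rho_{\ell+1}&=v_{\ell+1}\,\kappa_1(\rho_\ell),\\
\cK_1&=\beta^2+c_1t,&\qquad \cK_{\ell+1}&=\beta^2+\alpha_\ell\,\kappa_1(\rho_\ell)+\gamma_\ell\,\kappa_0(\rho_\ell)\,\cK_\ell .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:init}
Under Assumption~\ref{ass:init}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] The finite-dimensional distributions of $(y^s(\vx))_{s,\vx}$ converge to those of a centered Gaussian process $G_s(\vx)$. Its covariance $\E[G_s(\vx)G_{s'}(\vx')]$ is $\alpha_L\kappa_1(\rho_L(t))$ for $s\ne s'$. For $s=s'$ it is $\alpha_L\kappa_1^{\circ L}(t)$, where $\kappa_1^{\circ L}$ is the $L$-fold composition.
\item[(b)] For $s\ne s'$, $\langle\nabla y^s(\vx),\nabla y^{s'}(\vx')\rangle\to\cK(t)$ in probability.
\end{enumerate}
\end{lemma}

\begin{remark}
For one binary layer, $\cK=\beta^2+\frac{c_1}2\kappa_1(v_1t)+\frac12(\beta^2+c_1t)\kappa_0(v_1t)$. With $c_1=c/d$, this is the kernel in Lemma 13 of \citet{zyw}, plus the constant $\beta^2$ from the output bias, which they omit. Indeed, their activation is $\psi$ averaged over Gaussian noise of variance $c_1(1-v_1)$, and their pre-activations have variance $c_1v_1$ and correlation $t$. Adding independent noise to each pre-activation gives variance $c_1$ and correlation $v_1t$.
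\end{remark}

\begin{proposition}\label{prop:act}
Suppose that the activations $\vx_2,\dots,\vx_L$ are also stochastically rounded to a lattice $h\mathbb Z$, independently at each step, and that backpropagation treats this rounding as the identity. Then Lemma~\ref{lem:init}(b) holds for a kernel of the form \eqref{eq:rec} with the same $v_1,c_1,\beta,\gamma_\ell$, and with modified values $v_2,\dots,v_L\in(0,1]$ and $\alpha_\ell>0$.
\end{proposition}

The proofs are in Sections~\ref{app:init} and~\ref{app:act}.

\subsection{Asymptotics during training}
We return to networks in which only weights are rounded. A small change of the buffers makes a few rounded weights jump by a constant amount, so the usual Taylor expansion does not apply. The next lemma shows that the linearization is nevertheless valid.

\begin{lemma}\label{lem:lin}
Let Assumption~\ref{ass:init} hold, fix $s$, and let $\cF$ be generated by the initialization and $U^0,\dots,U^{s-1}$. Let $\Delta$ be an $\cF$-measurable change of $\Theta(0)$ that keeps the buffers of quantized weights in $[-1,1]$ and satisfies $\|\Delta\|=O_P(1)$. Let $\hat y$ be the network $\Theta(0)+\Delta$ rounded with $U^s$. Then, for each $\vx$,
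\[
\hat y(\vx)=y^s(\vx)+\langle\nabla y^s(\vx),\Delta\rangle+o_P(1),\qquad
\|\nabla\hat y(\vx)-\nabla y^s(\vx)\|=o_P(1).
\]
\end{lemma}

\begin{theorem}\label{thm:train}
Fix the training data and the step size $\eta$. Under Assumption~\ref{ass:init}, as $n\to\infty$, the finite-dimensional distributions of the BinaryConnect outputs $(\hat y^s(\vx))_{s,\vx}$ converge to those of the process defined by
\begin{equation}\label{eq:limit}
f_s(\vx)=G_s(\vx)-\frac\eta m\sum_{r<s}\sum_{i=1}^m\cK(\langle\vx,\vx^{(i)}\rangle)\,\loss'\big(f_r(\vx^{(i)}),z^{(i)}\big).
\end{equation}
\end{theorem}

The proofs are in Sections~\ref{app:lin} and~\ref{app:train}. An update computed with one rounding is always evaluated with another. This is why training is governed by the kernel between two different roundings.

\section{Capacity of deep binary weight neural networks}

\subsection{NTK spectrum at any depth}
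From now on $u_k$ denotes the eigenvalues \eqref{eq:mercer} of the kernel \eqref{eq:rec}, and
\[
v=v_1,\qquad \eps=\sqrt{1-v^2},\qquad q=\frac{v}{1+\eps}.
\]

\begin{assumption}\label{ass:range}
For some $\Lambda\ge1$ we have $c_1,\alpha_\ell,\gamma_\ell\in[1/\Lambda,\Lambda]$, $v_\ell\in[1/\Lambda,1]$ and $\beta\le\Lambda$. If $L=1$, then also $\beta\ge1/\Lambda$.
\end{assumption}

The role of $\Lambda$ is to record what the constants depend on. Every network satisfies the assumption for some $\Lambda$, except when $L=1$ and $\beta=0$. That case must be excluded, since the odd part of $\cK$ is then linear and $u_k=0$ for odd $k\ge3$.

For $k\ge1$ put
\[
S=2k+d-1,\qquad D=\sqrt{S^2\eps^2+d^2v^2},\qquad H=\frac{2SD}{S+D},\qquad t_*=\frac{(2k-1)v}{S+D}.
\]
Note that $d\le D\le S$. With $\mathrm B$ the Beta function, define
\begin{equation}\label{eq:ustar}
u_k^\star=\frac{\mathrm B(\frac d2,k-\frac12)}{\sqrt{2\pi H}}\Big(\frac v2\Big)^k\frac{(1-t_*^2)^{S/2}}{(1-vt_*)^{k-1/2}} .
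\end{equation}
The recursion \eqref{eq:rec} makes sense for $|t|\le1/v$. Let $\ell_0$ be the largest $\ell\le L$ such that $v_j=1$ for all $2\le j\le\ell$, and define
\begin{align*}
A_+&=\frac{\sqrt2}{\pi}\sum_{\ell=1}^{\ell_0}\gamma_\ell\,\cK_\ell(1/v)\prod_{j=\ell+1}^L\gamma_j\,\kappa_0\big(\rho_j(1/v)\big),\\
A_-&=\frac{\sqrt2}{\pi}\,\gamma_1\Big(\frac{c_1}{v}-\beta^2\Big)\prod_{j=2}^L\gamma_j\,\kappa_0\big(\rho_j(-1/v)\big).
\end{align*}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass:range}, the following hold for all $d\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $L$ and $\Lambda$, such that
\[
C^{-1}u_k^\star\le u_k\le C\,u_k^\star .
\]
\item[(b)] We have $A_+>|A_-|$ and
\[
u_k=\Big(A_++(-1)^kA_-+O\big(k^{-1/2}+D^{-1/2}\big)\Big)u_k^\star ,
\]
where the implied constant depends only on $L,\Lambda,v_2,\dots,v_L$.
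\item[(c)] With constants depending only on $L$, $\Lambda$ and $d$,
\[
u_k\asymp k^{-d}\,(1+\eps k)^{(d-1)/2}\,q^k .
\]
\item[(d)] If $v<1$, then as $k\to\infty$ with the network and $d$ fixed,
\[
u_k\sim\big(A_++(-1)^kA_-\big)\,\frac{\Gamma(d/2)\,(1-q^2)^{(d-1)/2}}{2\sqrt{\pi(1+q^2)}}\;k^{-(d+1)/2}\,q^k .
\]
\end{enumerate}
\end{theorem}

Part (c) describes the passage between the two known rates. Up to degree about $1/\eps$, the eigenvalues have the full-precision order $k^{-d}$. Exponential decay begins there.

For the network of \citet{zyw}, the amplitude $A_++(-1)^kA_-$ is $\sqrt2c_1/(\pi v)$ for even $k$ and $\sqrt2\beta^2/\pi$ for odd $k$. The computation in their Appendix C.5 leads to the rate $k^{-(d-1)/2}(v/2)^k$. Part (d) confirms their conclusion that the decay is exponential, and corrects both the power and the base. In particular $q>v/2$, and $q\to1$ as the rounding noise vanishes.

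\begin{proof}[Proof sketch]
We continue $\cK$ to complex $t$. The first-layer correlation $vt$ reaches the branch points $\pm1$ of $\kappa_0$ at $t=\pm1/v$. No later correlation reaches them sooner, because $\kappa_1$ maps the unit disc into itself. Hence $\cK$ has the same type of singularity as $\cM_v$, and their Taylor coefficients are comparable. Eigenvalues are nonnegative combinations of Taylor coefficients, so the comparison passes to eigenvalues in every dimension without loss. Finally, the eigenvalues of $\cM_v$ are given by integrals $\int e^{-\phi}$ with $|\phi'''|\le2\phi''$ and with curvature at least $d$ at the minimum. For such integrals Laplace's method is uniformly accurate. The full proof is in Appendix~\ref{app:spec}.
\end{proof}

\subsection{Comparison with Gaussian kernel}
Let $\cK_{Gauss}(\vx,\vx')=\exp(-\|\vx-\vx'\|^2/\xi^2)$. \citet{zyw} compared their NTK with the randomly rescaled kernel $\cK_{RGauss}(\vx,\vx')=\E\,\cK_{Gauss}(\chi\vx,\chi\vx')$, where $\chi^2$ is chi-squared with $d$ degrees of freedom. Theorem~\ref{thm:main} makes the comparison exact.

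\begin{corollary}\label{cor:rkhs}
Let Assumption~\ref{ass:range} hold.
\begin{enumerate}
\item[(a)] $\cH_\cK=\cH_{\cM_v}$, and the norms are equivalent with constants depending only on $L$ and $\Lambda$. This space increases strictly with $v$. For $v=1$ it is the Sobolev space of order $d/2$ on $\Sph$.
\item[(b)] $\cH_{\cK_{Gauss}}\subsetneq\cH_\cK$ for every $\xi$. Moreover, $\cH_{\cK_{RGauss}}\subsetneq\cH_\cK$ if $4/(4+\xi^2)<v$, and $\cH_\cK\subsetneq\cH_{\cK_{RGauss}}$ otherwise.
\end{enumerate}
\end{corollary}

Thus extra layers do not enlarge the RKHS, even if they have full precision. Conversely, if the first layer has full precision, binarizing all of layers $2,\dots,L$ does not shrink it. Depth does affect the constants. For example, if $c_\ell\mu_\ell=2$ and $v_\ell\le\bar v<1$ for $2\le\ell\le L$, then $A_+\le(c_1/v+\beta^2)\,\bar v^{L-1}$.

\subsection{Generalization gap}
Let the inputs $\vx^{(i)}$ be independent and uniform on $\Sph$. Let each label $z^{(i)}$ be a fixed bounded function of $\vx^{(i)}$ plus independent centered noise of variance $\varsigma^2$. Let $\tilde z^{(i)}$ be a label at the same input with fresh noise. For $\loss(y,z)=\frac12(y-z)^2$, the \emph{in-sample generalization gap} of the limit \eqref{eq:limit} after $T$ steps is
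\[
\mathrm{Gap}=\E\,\frac1m\sum_{i=1}^m\Big[\loss\big(f_T(\vx^{(i)}),\tilde z^{(i)}\big)-\loss\big(f_T(\vx^{(i)}),z^{(i)}\big)\Big].
\]

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{ass:range} hold, and let $0<\eta\le1/\cK(1)$ and $\eta T\ge1$. With constants depending only on $L$, $\Lambda$ and $d$,
\[
\mathrm{Gap}\asymp\varsigma^2\min\Big\{1,\frac{R^{d-1}}m\Big\},\qquad
R=\frac1\eps\log\big(1+\eps(\eta T)^{1/d}\big),
\]
where $R=(\eta T)^{1/d}$ if $\eps=0$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Until $\eta T$ is about $\eps^{-d}$, the gap has the same order as in full precision. After that time it grows only polylogarithmically.

\section{Numerical result}
We evaluate the formulas for a standard quantizer; no training experiments are reported. Suppose the first layer uses $2^b$ equally spaced levels, so that the step is $h=2/(2^b-1)$, and its buffers are uniform on $[-1,1]$. Then $\E\theta^2=1/3$ and the mean rounding variance is $h^2/6$. Hence
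\[
v=\frac1{1+h^2/2},\qquad q=\Big(\sqrt{1+h^2/4}-h/2\Big)^2 .
\]
The shape parameter of the multiquadric \eqref{eq:mq} is therefore exactly the quantization step. Table~\ref{tab:bits} shows that exponential decay begins near degree $2^{b-1}$. Since $\mu_1$ and $v$ lie in $[1/3,1]$, a single $\Lambda$ works for all $b$.

\begin{table}[h]
\centering
\caption{Base $q$ of the decay and crossover degree $1/\eps$ for a $b$-bit first layer.}
\label{tab:bits}
\medskip
\begin{tabular}{c|cccc}
\hline
$b$ & 1 & 2 & 4 & 8\\
\hline
$v$ & $1/3$ & $9/11$ & $225/227$ & $65025/65027$\\
$q$ & 0.1716 & 0.5195 & 0.8753 & 0.9922\\
$1/\eps$ & 1.06 & 1.74 & 7.55 & 127.5\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
In the kernel regime, stochastic rounding acts as a low-pass filter whose cutoff is set by the first layer. This reduces the generalization gap. It need not reduce the test error, because high frequencies of the target are suppressed along with the noise. Three questions remain.
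\begin{enumerate}
\item Theorem~\ref{thm:train} fixes the number of steps before the width grows. How large must $n$ be in terms of $T$ and $m$?
\item Proposition~\ref{prop:act} concerns the kernel at initialization. Does Theorem~\ref{thm:train} also hold with quantized activations?
\item Our constants depend on $L$. What is the spectrum when the depth grows with the degree?
\end{enumerate}

\appendix

\section{Gaussian approximation in deep quantized neural networks}

We use three standard facts.
\begin{itemize}
\item[(F1)] An $n\times n$ matrix with independent centered entries of sub-Gaussian norm at most $a$ has operator norm at most $Ca\sqrt n$ with probability at least $1-2e^{-n}$ \citep[Theorem 4.4.5]{vershynin}.
\item[(F2)] If the pairs $(w_i,w_i')$ are i.i.d.\ and centered with finite fourth moments, and $M$ is a fixed matrix, then $\vw^\top M\vw'$ has mean $\E[w_1w_1']\tr M$ and variance at most $C\|M\|^2$. This follows by expanding the square.
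\item[(F3)] If a conditional expectation of $|X_n|$ is $O_P(a_n)$, then $X_n=O_P(a_n)$. This is the conditional Markov inequality.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}
Unprimed quantities refer to the network $y^s$ at $\vx$, and primed quantities to $y^{s'}$ at $\vx'$. Let $\Psi_\ell=\mathrm{diag}(\psi'(\vy_\ell))$. Backpropagation computes
\[
\vg_L=\va/\sqrt n,\qquad \vd_\ell=\Psi_\ell\vg_\ell,\qquad \vg_{\ell-1}=\sqrt{c_\ell/n}\,W_\ell^\top\vd_\ell .
\]
The blocks of the gradient are
\begin{equation}\label{eq:grad}
\nabla_{W_\ell}y=\sqrt{c_\ell/n}\,\vd_\ell\vx_\ell^\top,\qquad \nabla_{\vb_\ell}y=\beta\vd_\ell,\qquad
\nabla_{\va}y=\vx_{L+1}/\sqrt n,\qquad \nabla_{b_{L+1}}y=\beta .
\end{equation}
The pairs $(W_{\ell,ij},W'_{\ell,ij})$ are independent, centered, and identically distributed within a layer. Their covariance is $\mu_\ell v_\ell$ if $s\ne s'$, and $\mu_\ell$ if $s=s'$.

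\paragraph{Size of the coordinates.}
By (F1), $\|W_\ell\|_\op=O_P(\sqrt n)$, so $\|\vx_\ell\|=O_P(\sqrt n)$. The coordinates of $\vx_1$ are standard Gaussian. Given $\vx_\ell$, each coordinate of $\vy_\ell$ is sub-Gaussian with norm at most $C\|\vx_\ell\|/\sqrt n$. Also $\sqrt n\,\vg_\ell=J^\top\va$, where $J$ is a product of matrices $\sqrt{c_j/n}\,\Psi_jW_j$. The matrix $J$ is independent of $\va$, and $\|J\|_\op=O_P(1)$. Given $J$, each coordinate of $\sqrt n\,\vg_\ell$ is therefore centered Gaussian with variance at most $\|J\|_\op^2$. A union bound and (F3) give
\begin{equation}\label{eq:flat}
\|\boldsymbol u\|_4^4=O_P(n),\qquad \|\boldsymbol u\|_\infty=O_P(\sqrt{\log n})
\qquad\text{for }\boldsymbol u\in\{\vx_\ell,\ \sqrt n\,\vg_\ell,\ \sqrt n\,\vd_\ell\}.
\end{equation}
In particular $\|\nabla y^s(\vx)\|=O_P(1)$.

\paragraph{Forward pass.}
Let $s\neq s'$, and let $Z,Z'$ be centered jointly Gaussian with variance $\sigma_\ell^2$ and correlation $\rho_\ell$. We claim that
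\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^n\varphi(y_{\ell,i},y'_{\ell,i})\to\E\varphi(Z,Z')\quad\text{in probability}
\end{equation}
for every measurable $\varphi$ of at most quadratic growth that is almost surely continuous at $(Z,Z')$. We also claim the same for $s=s'$, with every $v_j$ replaced by $1$ in the definition of $\rho_\ell$.

We prove both claims by induction on $\ell$. Condition on the layers below $\ell$. The pairs $(y_{\ell,i},y'_{\ell,i})$ are then i.i.d., and each is a sum of $n$ independent centered vectors. The variance of $y_{\ell,i}$ is $c_\ell\mu_\ell\|\vx_\ell\|^2/n$. The covariance is $c_\ell\mu_\ell v_\ell\langle\vx_\ell,\vx'_\ell\rangle/n$, without the factor $v_\ell$ if $s=s'$. These converge in probability to $\sigma_\ell^2$ and $\sigma_\ell^2\rho_\ell$. For $\ell=1$ this is the law of large numbers, and for $\ell>1$ it is the induction hypothesis.

The Lyapunov sum of fourth moments is at most $C(\|\vx_\ell\|_4^4+\|\vx_\ell'\|_4^4)/n^2=o_P(1)$. The fourth moments of the pair are at most $C(\|\vx_\ell\|^4+\|\vx_\ell'\|^4)/n^2$. Every subsequence has a further subsequence along which these bounds and the covariances converge almost surely. Along it, the central limit theorem and uniform integrability show that the conditional mean of $\varphi$ tends to $\E\varphi(Z,Z')$. Chebyshev's inequality then gives \eqref{eq:lln}.

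Consequently $\langle\vx_{\ell+1},\vx'_{\ell+1}\rangle/n\to\sigma_\ell^2\kappa_1(\rho_\ell)/2$. Given the weight matrices, the outputs are centered jointly Gaussian with covariances $\langle\vx_{L+1},\vx'_{L+1}\rangle/n$. This proves (a). Taking $\varphi=\mathbf 1\{|y|\le r\}$ and letting $r\to0$, we also get
\begin{equation}\label{eq:kink}
\#\{i:|y_{\ell,i}|\le n^{-1/4}\}=o_P(n).
\end{equation}

\paragraph{Backward pass.}
Let $s\ne s'$ and fix $\ell$. Put $J_\ell=\Psi_\ell$ and $J_j=\sqrt{c_j/n}\,\Psi_jW_jJ_{j-1}$ for $j>\ell$, and let $P_j=J_j(J_j')^\top$. Then $\|P_j\|^2\le n\|P_j\|_\op^2=O_P(n)$. By \eqref{eq:lln}, $\tr P_\ell/n\to\kappa_0(\rho_\ell)/2$. For $j>\ell$, write $\vw_i^\top$ for the rows of $W_j$. Then
\[
\frac{\tr P_j}n=\frac{c_j}n\sum_{i=1}^n\psi'(y_{j,i})\psi'(y'_{j,i})\,\frac{\vw_i^\top P_{j-1}\vw_i'}n .
\]
The matrix $P_{j-1}$ is independent of layer $j$. By (F2), (F3) and $0\le\psi'\le1$, replacing each $\vw_i^\top P_{j-1}\vw_i'$ by its conditional mean $\mu_jv_j\tr P_{j-1}$ changes the right side by $O_P(n^{-1/2})$. By \eqref{eq:lln}, layer $j$ therefore multiplies the limit of the normalized trace by $c_j\mu_jv_j\kappa_0(\rho_j)/2=\gamma_{j-1}\kappa_0(\rho_j)$. Applying (F2) to $\va$ and using $\gamma_L=1/2$, we obtain
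\[
\langle\vd_\ell,\vd_\ell'\rangle=\frac{\va^\top P_L\va}n\to\prod_{j=\ell}^L\gamma_j\kappa_0(\rho_j).
\]
By \eqref{eq:grad}, the inner product of the two gradients is
\[
\sum_{\ell=1}^L\Big(\beta^2+\frac{c_\ell\langle\vx_\ell,\vx_\ell'\rangle}n\Big)\langle\vd_\ell,\vd'_\ell\rangle+\beta^2+\frac{\langle\vx_{L+1},\vx_{L+1}'\rangle}n .
\]
Its limit is the expression obtained by unrolling \eqref{eq:rec}. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:act}}\label{app:act}
We repeat the induction above with the rounded activations $\tilde\vx_\ell$. The coordinates of $\tilde\vx_\ell-\vx_\ell$ are bounded by $h$, so \eqref{eq:flat} persists. Conditionally they are centered, independent of each other, and independent between the two steps. Hence $\langle\tilde\vx_\ell,\tilde\vx_\ell'\rangle/n-\langle\vx_\ell,\vx_\ell'\rangle/n\to0$ for $s\ne s'$.

The rounding variance is a bounded continuous function of the number being rounded. By \eqref{eq:lln} and Chebyshev's inequality, $\|\tilde\vx_\ell\|^2/n\to\tau_\ell\sigma_{\ell-1}^2/2$ for a constant $\tau_\ell\ge1$. The forward recursions become
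\[
\sigma_\ell^2=\tfrac12\tau_\ell c_\ell\mu_\ell\sigma_{\ell-1}^2,\qquad \rho_\ell=(v_\ell/\tau_\ell)\,\kappa_1(\rho_{\ell-1}),
\]
and $\alpha_\ell$ is computed from the new $\sigma_\ell$. The backward argument is unchanged, so the $\gamma_\ell$ keep their values. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
Hats denote quantities of the perturbed network. Let $E_\ell=\hat W_\ell-W_\ell$, let $\Delta_\ell$ be the corresponding block of $\Delta$, and let $\Gamma_\ell=\nabla_{W_\ell}y^s(\vx)$. We first show that
\begin{equation}\label{eq:three}
\|E_\ell\|_\op=o_P(\sqrt n),\qquad \|E_\ell\vx_\ell\|=O_P(\sqrt n),\qquad \langle\Gamma_\ell,E_\ell-\Delta_\ell\rangle=o_P(1).
\end{equation}
In a full-precision layer $E_\ell=\Delta_\ell$, and these are clear. Consider a quantized layer, and drop the index $\ell$ from $E,\Delta,\Gamma$.

\paragraph{The first two bounds.}
Given $\cF$, the $E_{ij}$ are independent, bounded by $2$, and have means $\Delta_{ij}$. Since $Q$ is monotone in $\theta$, each $E_{ij}$ is zero or has the sign of $\Delta_{ij}$. Hence $\E[|E_{ij}|\mid\cF]=|\Delta_{ij}|$. The entries of $X=E-\Delta$ therefore have second and fourth conditional moments at most $C|\Delta_{ij}|$.

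In $\tr(XX^\top XX^\top)=\sum X_{ij}X_{i'j}X_{i'j'}X_{ij'}$, only terms with $i=i'$ or $j=j'$ can have nonzero mean. Thus
\[
\E[\|X\|_\op^4\mid\cF]\le C\sum_i\Big(\sum_j|\Delta_{ij}|\Big)^2+C\sum_j\Big(\sum_i|\Delta_{ij}|\Big)^2+C\sum_{i,j}|\Delta_{ij}|
\le C'n(\|\Delta\|^2+\|\Delta\|),
\]
and $\|E\|_\op=O_P(n^{1/4})$. Given $\cF$, the vector $\vx_\ell$ is independent of $X$. By \eqref{eq:flat},
\[
\E[\|X\vx_\ell\|^2\mid\cF,\vx_\ell]\le C\sum_{i,j}|\Delta_{ij}|x_{\ell,j}^2\le C\|\Delta\|\sqrt n\,\|\vx_\ell\|_4^2=O_P(n).
\]
Since $\|\Delta\vx_\ell\|=O_P(\sqrt n)$, the second bound follows.

\paragraph{The third bound.}
Here $\Gamma$ and $E$ are dependent, because both involve the rounding of layer $\ell$. By \eqref{eq:grad} and \eqref{eq:flat}, $\Gamma$ has rank at most one and
\begin{equation}\label{eq:gamma}
\|\Gamma\|=O_P(1),\qquad \max_{i,j}|\Gamma_{ij}|=O_P(n^{-1}\log n).
\end{equation}
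Let $\cF'$ be generated by $\cF$ and the matrices $W_1,\dots,W_L$ of $y^s$. Then $\Gamma$ is $\cF'$-measurable. Put $\bar E=\E[E\mid\cF']$. Given $\cF$, the entry $\bar E_{ij}$ is a function of $W_{\ell,ij}$ alone. These entries are therefore conditionally independent, with means $\Delta_{ij}$ and absolute means $|\Delta_{ij}|$.

Given $\cF'$, the $E_{ij}$ are independent with variances at most $2|\bar E_{ij}|$. Since $\sum|\bar E_{ij}|=O_P(n)$ by (F3), the conditional variance of $\langle\Gamma,E-\bar E\rangle$ is $O_P(n^{-1}\log^2n)$. Hence $\langle\Gamma,E-\bar E\rangle=o_P(1)$.

It remains to bound $\langle\Gamma,\bar E-\Delta\rangle$. Call $(i,j)$ \emph{bad} if $\dist(\theta_{\ell,ij}(0),\cG_\ell)\le n^{-1/8}$ or $|\Delta_{ij}|>n^{-3/4}$. The bad set is $\cF$-measurable. By Assumption~\ref{ass:init}, its size is at most $O_P(n^{15/8})+n^{3/2}\|\Delta\|^2=O_P(n^{15/8})$. By Cauchy--Schwarz and (F3),
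\[
\sum_{\text{bad}}\big(|\bar E_{ij}|+|\Delta_{ij}|\big)=O_P(n^{15/16}).
\]
By \eqref{eq:gamma}, the bad entries contribute $o_P(1)$.

For any other entry, each of the two possible values of $W_{\ell,ij}$ has probability at least $n^{-1/8}/2$ given $\cF$. Hence $|\bar E_{ij}|\le2n^{1/8}|\Delta_{ij}|$, and $|\bar E_{ij}-\Delta_{ij}|\le3n^{-5/8}$. Let $X'$ be $\bar E-\Delta$ with the bad entries set to zero. Applying (F1) given $\cF$, we get $\|X'\|_\op=O_P(n^{-1/8})$. Since $\Gamma$ has rank at most one, $|\langle\Gamma,X'\rangle|\le\|\Gamma\|\,\|X'\|_\op=o_P(1)$. This proves \eqref{eq:three}.

\paragraph{The output.}
Let $\ve_\ell=\hat\vy_\ell-\vy_\ell$ and $\vc_\ell=\hat\vx_\ell-\vx_\ell$. Then $\vc_1=0$, $\|\vc_{\ell+1}\|\le\|\ve_\ell\|$, and
\[
\ve_\ell=\sqrt{c_\ell/n}\,(W_\ell\vc_\ell+E_\ell\vx_\ell+E_\ell\vc_\ell)+\beta\hat\vb_\ell .
\]
By \eqref{eq:three} and induction, $\|\ve_\ell\|$ and $\|\vc_{\ell+1}\|$ are $O_P(1)$.

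Let $I_\ell$ be the set of $i$ with $\psi'(\hat y_{\ell,i})\ne\psi'(y_{\ell,i})$. Such an $i$ satisfies $|y_{\ell,i}|\le|e_{\ell,i}|$, so \eqref{eq:kink} gives $|I_\ell|\le o_P(n)+\sqrt n\,\|\ve_\ell\|^2=o_P(n)$. By \eqref{eq:flat},
\begin{equation}\label{eq:flip}
\|\vg_\ell\mathbf 1_{I_\ell}\|\le|I_\ell|^{1/4}\|\vg_\ell\|_4=o_P(1).
\end{equation}
The vector $\vc_{\ell+1}-\Psi_\ell\ve_\ell$ is supported on $I_\ell$ and has norm at most $\|\ve_\ell\|$. Using \eqref{eq:flip} and then \eqref{eq:three},
\[
\vg_\ell^\top\vc_{\ell+1}=\vd_\ell^\top\ve_\ell+o_P(1)
=\vg_{\ell-1}^\top\vc_\ell+\langle\Gamma_\ell,\Delta_\ell\rangle+\beta\vd_\ell^\top\hat\vb_\ell+o_P(1).
\]
Sum over $\ell$ and substitute into
\[
\hat y-y^s=\vg_L^\top\vc_{L+1}+(\hat\va-\va)^\top\vx_{L+1}/\sqrt n+\beta\hat b_{L+1}+O_P(n^{-1/2}).
\]
Since the initial biases are zero, \eqref{eq:grad} gives the first claim.

\paragraph{The gradient.}
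We have $\|\hat\vg_L-\vg_L\|=O_P(n^{-1/2})$ and
\begin{align*}
\|\hat\vd_\ell-\vd_\ell\|&\le\|\hat\vg_\ell-\vg_\ell\|+\|\vg_\ell\mathbf 1_{I_\ell}\|,\\
\|\hat\vg_{\ell-1}-\vg_{\ell-1}\|&\le\sqrt{c_\ell/n}\,\big(\|\hat W_\ell\|_\op\|\hat\vd_\ell-\vd_\ell\|+\|E_\ell\|_\op\|\vd_\ell\|\big).
\end{align*}
By \eqref{eq:three}, \eqref{eq:flip} and downward induction, $\|\hat\vd_\ell-\vd_\ell\|=o_P(1)$. Together with $\|\vc_\ell\|=O_P(1)$ and \eqref{eq:grad}, this gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}
We show by induction on $s$ that, for each $\vx$, we have $\hat y^s(\vx)=O_P(1)$, $\|\nabla\hat y^s(\vx)-\nabla y^s(\vx)\|=o_P(1)$, and
\begin{equation}\label{eq:approx}
\hat y^s(\vx)=y^s(\vx)-\frac\eta m\sum_{r<s}\sum_{i}\cK(\langle\vx,\vx^{(i)}\rangle)\,\loss'\big(\hat y^r(\vx^{(i)}),z^{(i)}\big)+o_P(1).
\end{equation}
For $s=0$ we have $\hat y^0=y^0$. Suppose the claims hold before step $s$. Let $\tilde\Delta$ be the sum of the first $s$ increments in \eqref{eq:bc} before clipping, and let $V$ be the sum of their coordinatewise absolute values. The induction hypothesis gives $\|V\|=O_P(1)$. The true displacement $\Delta=\Theta(s)-\Theta(0)$ satisfies $|\Delta|\le V$ coordinatewise, so Lemma~\ref{lem:lin} applies to it. This gives the claim about gradients.

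A buffer can have been clipped only if it started within $n^{-1/8}$ of $\pm1$, or if its entry of $V$ exceeds $n^{-1/8}$. There are $O_P(n^{15/8})$ such buffers. By \eqref{eq:gamma} and Cauchy--Schwarz,
\[
|\langle\nabla y^s(\vx),\Delta-\tilde\Delta\rangle|\le O_P(n^{-1}\log n)\cdot O_P(n^{15/16})\cdot2\|V\|=o_P(1).
\]
Hence $\hat y^s(\vx)=y^s(\vx)+\langle\nabla y^s(\vx),\tilde\Delta\rangle+o_P(1)$. In $\tilde\Delta$ we may replace $\nabla\hat y^r$ by $\nabla y^r$ at a cost of $o_P(1)$. Since $r\ne s$, Lemma~\ref{lem:init}(b) gives \eqref{eq:approx}, and with it $\hat y^s(\vx)=O_P(1)$.

On finitely many steps, and a finite set of inputs containing the training inputs, the triangular system \eqref{eq:limit} defines $f$ as a continuous function of $G$. By \eqref{eq:approx}, $\hat y$ is the same function of $y+o_P(1)$. Lemma~\ref{lem:init}(a) and the continuous mapping theorem finish the proof. \qed

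\section{NTK of deep neural networks with quantized weights}\label{app:spec}

\subsection{Spherical harmonics}
Write $u_k[F]$ for the eigenvalues of the kernel $F(\langle\vx,\vx'\rangle)$. For $F\in C^k[-1,1]$, the Funk--Hecke and Rodrigues formulas \citep[Chapter 2]{ah} give
\begin{equation}\label{eq:rod}
u_k[F]=\frac{\Gamma(d/2)}{2^k\sqrt\pi\,\Gamma(k+\frac{d-1}2)}\int_{-1}^1F^{(k)}(t)\,(1-t^2)^{k+(d-3)/2}\,dt .
\end{equation}
In particular $u_k[t^p]\ge0$, and it is positive exactly when $p\in\{k,k+2,\dots\}$. Let $M_k=u_k[\cM_v]$. If $F(t)=\sum_pF_p(vt)^p$ with $F_p\ge0$ and $F(1)<\infty$, then $u_k[F]=\sum_pF_pv^pu_k[t^p]$. Hence, in every dimension,
\begin{equation}\label{eq:avg}
u_k[F]/M_k\ \text{ is a weighted average of }\ F_p/\omega_p\ \text{ over }\ p\in\{k,k+2,\dots\}.
\end{equation}

\subsection{Taylor coefficients of the NTK}

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{ass:range}, write $\cK(t)=\sum_pa_p(vt)^p$. Then
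\begin{equation}\label{eq:coef}
a_p/\omega_p=A_++(-1)^pA_-+O(p^{-1/2})\qquad(p\ge1),
\end{equation}
with a constant depending only on $L,\Lambda,v_2,\dots,v_L$. Moreover, $C^{-1}\le a_p/\omega_p\le C$ for all $p\ge0$, where $C$ depends only on $L$ and $\Lambda$.
\end{lemma}

\begin{proof}
Regard $\rho_\ell$ and $\cK_\ell$ as functions of $\zeta=vt$. Then $\rho_1=\zeta$, and $v$ enters only through $\cK_1=\beta^2+(c_1/v)\zeta$, where $1/\Lambda\le c_1/v\le\Lambda^2$.

We use the following transfer theorem \citep[Theorems VI.3 and VI.5]{fs}. Suppose that, for some $r>1$, a function $F$ is analytic in
\begin{equation}\label{eq:domain}
\{\zeta\ne\pm1:\ |\zeta|<r,\ |\arg(1-\zeta)|<3\pi/4,\ |\arg(1+\zeta)|<3\pi/4\},
\end{equation}
and that $F(\zeta)=F(\pm1)-A_\pm\sqrt{1\mp\zeta}+O(|1\mp\zeta|)$ as $\zeta\to\pm1$ in this domain. Then its $p$-th Taylor coefficient is $(A_++(-1)^pA_-)\omega_p+O(p^{-2})$.

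The functions $\kappa_0,\kappa_1$ are analytic in $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Integrating $\kappa_0'=1/(\pi\sqrt{1-\zeta^2})$ and $\kappa_1'=\kappa_0$ gives, in $\Omega$,
\begin{align*}
\kappa_0&=1-\tfrac{\sqrt2}\pi\sqrt{1-\zeta}+O(|1-\zeta|^{3/2}),&\kappa_1&=\zeta+O(|1-\zeta|^{3/2})&&(\zeta\to1),\\
\kappa_0&=\tfrac{\sqrt2}\pi\sqrt{1+\zeta}+O(|1+\zeta|^{3/2}),&\kappa_1&=O(|1+\zeta|^{3/2})&&(\zeta\to-1).
\end{align*}

\emph{Away from $\pm1$.} The series $\kappa_1=1/\pi+\zeta/2+\cdots$ has nonnegative coefficients with sum $1$. Hence $|\kappa_1(\zeta)|<1$ whenever $|\zeta|\le1$ and $\zeta\ne1$. At such points $|\rho_\ell|<1$ for all $\ell\ge2$. So $\cK$ is analytic near every point of the closed unit disc other than $\pm1$.

\emph{Near $-1$.} For $\ell\ge2$ we have $\rho_\ell=\rho_\ell|_{\zeta=-1}+O(|1+\zeta|^{3/2})$, with limit in $[0,1)$. So $\cK$ is analytic in the part of $\Omega$ near $-1$. The only square-root term comes from the factor $\kappa_0(\zeta)$ in the summand $\cK_1\prod_{j=1}^L\gamma_j\kappa_0(\rho_j)$ of the unrolled recursion. Its coefficient is $-A_-$.

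\emph{Near $1$.} Let $|\arg(1-\zeta)|<3\pi/4$. For $\ell\le\ell_0$, induction gives $1-\rho_\ell=(1-\zeta)(1+O(|1-\zeta|^{1/2}))$. In particular $\rho_\ell\in\Omega$ when $\zeta$ is close to $1$, and
\[
\kappa_0(\rho_\ell)=1-\tfrac{\sqrt2}\pi\sqrt{1-\zeta}+O(|1-\zeta|),\qquad \kappa_1(\rho_\ell)=1+O(|1-\zeta|).
\]
For $\ell_0<\ell\le L$ we have $\rho_\ell=\rho_\ell|_{\zeta=1}+O(|1-\zeta|)$, with limit in $(0,1)$ because $v_{\ell_0+1}<1$. So $\kappa_0(\rho_\ell)$ and $\kappa_1(\rho_\ell)$ are constant up to $O(|1-\zeta|)$. The coefficient $B_\ell$ of $-\sqrt{1-\zeta}$ in $\cK_\ell$ therefore satisfies $B_1=0$ and
\[
B_{\ell+1}=\Big(\gamma_\ell\kappa_0(\rho_\ell)B_\ell+\mathbf 1\{\ell\le\ell_0\}\tfrac{\sqrt2}\pi\gamma_\ell\cK_\ell\Big)\Big|_{\zeta=1}.
\]
This gives $B_{L+1}=A_+$.

By compactness, $\cK$ is analytic in a domain of the form \eqref{eq:domain}, and the transfer theorem gives \eqref{eq:coef}. For fixed $v_2,\dots,v_L$, the kernel is a finite linear combination of fixed functions of $\zeta$, to each of which the same argument applies. The coefficients are monomials in $c_1/v,\beta^2,\alpha_\ell,\gamma_\ell$. This gives the stated dependence of the error term.

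\emph{Uniform upper bound.} All series in \eqref{eq:rec} have nonnegative coefficients. So $a_p$ is nondecreasing in $c_1/v,\beta,\alpha_\ell,\gamma_\ell,v_2,\dots,v_L$, regarded as independent parameters. Replace each of them by its largest allowed value. The resulting series depends only on $L$ and $\Lambda$, and its coefficients are $O(\omega_p)$ by the argument above.

\emph{Uniform lower bound.} Write $\succeq$ for coefficientwise comparison. We have $\cK\succeq\cK_1\prod_j\gamma_j\kappa_0(\rho_j)$ and $\kappa_0(\rho_j)\succeq\frac12$. If $L\ge2$, then also $\kappa_0(\rho_2)\succeq\frac12+\frac{v_2}{2\pi}\zeta$. Thus, for some $c=c(L,\Lambda)>0$,
\[
\cK\succeq c\,(1+\zeta)\kappa_0(\zeta)\quad(L=1),\qquad \cK\succeq c\,\zeta(1+\zeta)\kappa_0(\zeta)\quad(L\ge2).
\]
The constant term of $\kappa_0$ is $\frac12$, and its coefficient at $p=2j+1$ is $\binom{2j}j4^{-j}/(\pi p)\asymp p^{-3/2}$. This gives the lower bound for all $p\ge1$. Finally, $a_0\ge\alpha_L/\pi$.
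\end{proof}

\subsection{Eigenvalues of the multiquadric kernel}

\begin{lemma}\label{lem:laplace}
For all $k\ge1$, $d\ge2$ and $0<v\le1$, we have $M_k\asymp u_k^\star$ and $M_k=(1+O(D^{-1/2}))u_k^\star$, with absolute constants.
\end{lemma}

\begin{proof}
Both $M_k$ and $u_k^\star$ are continuous in $v$, so we may assume $v<1$. Put $\nu=k-\frac12$, so that $S=2\nu+d$. We have $\cM_v^{(k)}(t)=\frac{\Gamma(\nu)}{2\sqrt\pi}v^k(1-vt)^{-\nu}$. Substituting $t=\tanh s$ in \eqref{eq:rod} gives
\begin{equation}\label{eq:int}
M_k=\frac{\mathrm B(\frac d2,\nu)}{2\pi}\Big(\frac v2\Big)^k\int_\R e^{-\phi(s)}ds,\qquad
\phi=\nu\log(1-vt)-\frac S2\log(1-t^2).
\end{equation}
Let $w=(v-t)/(1-vt)=\tanh(\operatorname{artanh}v-s)$. Then $dt/ds=1-t^2$, $dw/ds=-(1-w^2)$, and $t+w=v(1-t^2)/(1-vt)$. Differentiating in $s$,
\[
\phi'=(\nu+d)t-\nu w,\qquad \phi''=(\nu+d)(1-t^2)+\nu(1-w^2)>0,\qquad |\phi'''|\le2\phi''.
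\]
The last inequality is the form of self-concordance used by \citet{bach}.

The equation $\phi'=0$ reads $(\nu+d)vt^2-St+\nu v=0$. Its discriminant is $S^2-4\nu(\nu+d)v^2=D^2$, and its root in $(-1,1)$ is $t_*$. Let $s_*=\operatorname{artanh}t_*$. At this point $w=2(\nu+d)v/(S+D)$, so
\[
\phi''(s_*)=S-S\,\frac{4\nu(\nu+d)v^2}{(S+D)^2}=S-S\,\frac{S-D}{S+D}=H,\qquad 2\le D\le H\le2D.
\]
Comparing \eqref{eq:int} with \eqref{eq:ustar}, we find
\[
\frac{M_k}{u_k^\star}=\sqrt{\frac H{2\pi}}\int_\R e^{-(\phi(s_*+\tau)-\phi(s_*))}\,d\tau .
\]
From $|\phi'''|\le2\phi''$ we get $He^{-2|\tau|}\le\phi''(s_*+\tau)\le He^{2|\tau|}$. Integrate twice, and use $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$. This gives
\[
\frac{H\tau^2}{2(1+|\tau|)}\le\phi(s_*+\tau)-\phi(s_*)\le\frac{H\tau^2}2e^{2|\tau|}.
\]
With $a=H^{-1/2}\in(0,1]$ and $\tau=ar$, it follows that
\[
\int_\R\exp\Big(-\frac{r^2e^{2a|r|}}2\Big)\frac{dr}{\sqrt{2\pi}}\le\frac{M_k}{u_k^\star}\le\int_\R\exp\Big(-\frac{r^2}{2(1+a|r|)}\Big)\frac{dr}{\sqrt{2\pi}} .
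\]
Both integrals are positive and finite for $a\in[0,1]$, and both equal $1$ at $a=0$. They are Lipschitz in $a$, because the $a$-derivatives of the integrands are bounded by the integrable functions $|r|^3e^{2|r|-r^2/2}$ and $|r|^3e^{-r^2/(2+2|r|)}$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:fixed}
For $k\ge1$ and $0<v\le1$, we have $u_k^\star\asymp k^{-d}(1+\eps k)^{(d-1)/2}q^k$, with constants depending only on $d$. For fixed $d$ and $v<1$, as $k\to\infty$,
\[
u_k^\star\sim\frac{\Gamma(d/2)(1-q^2)^{(d-1)/2}}{2\sqrt{\pi(1+q^2)}}\,k^{-(d+1)/2}q^k .
\]
\end{lemma}

\begin{proof}
Again put $\nu=k-\frac12$. We have $v=2q/(1+q^2)$ and $1-q^2=2\eps/(1+\eps)$. Define
\[
\Xi=\frac{1-t_*^2}{(1+q^2)(1-vt_*)}=1-\frac{(q-t_*)^2}{(1+q^2)(1-vt_*)}\in(0,1].
\]
Then \eqref{eq:ustar} becomes
\begin{equation}\label{eq:rewrite}
u_k^\star=\frac{\mathrm B(\frac d2,\nu)\,(1-t_*^2)^{d/2}}{\sqrt{2\pi H(1+q^2)}}\;q^k\,\Xi^\nu .
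\end{equation}
Using $2\nu=S-d$,
\[
1-t_*=\frac{d+D+2\nu(1-v)}{S+D},\qquad q-t_*=v\,\frac{D-S\eps+d(1+\eps)}{(1+\eps)(S+D)} .
\]
We have $d\le D\le S$, $\ 2\nu(1-v)\le S\eps\le D$, and $D-S\eps\le d$. Therefore
\[
\frac D{2S}\le1-t_*\le\frac{3D}S,\qquad 0\le q-t_*\le\frac{2d}S,\qquad 1-\Xi\le\frac{(q-t_*)^2}{1-t_*}\le\frac{8d^2}{SD}.
\]
If $S\ge16d$, then $1-\Xi\le\frac12$, and so $\Xi^\nu\ge e^{-2\nu(1-\Xi)}\ge e^{-8d^2/D}\ge e^{-8d}$. If $S<16d$, then $\nu<8d$ and $\Xi\ge(1-t_*)/2\ge1/64$. In both cases $\Xi^\nu\asymp1$.

Also $\mathrm B(\frac d2,\nu)\asymp k^{-d/2}$, $\ 1-t_*^2\asymp D/k$, and $H\asymp D\asymp1+\eps k$. Inserting these in \eqref{eq:rewrite} proves the first claim.

If $v<1$ and $k\to\infty$, then $D\sim2k\eps$. Hence $\Xi^\nu\to1$, $t_*\to q$, and $H\sim2k(1-q^2)$. Since $\mathrm B(\frac d2,\nu)\sim\Gamma(\frac d2)k^{-d/2}$, the second claim follows from \eqref{eq:rewrite}.
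\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:avg} and Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:compare}
C^{-1}\le\frac{u_k}{M_k}\le C\quad(k\ge0),\qquad \frac{u_k}{M_k}=A_++(-1)^kA_-+O(k^{-1/2})\quad(k\ge1),
\end{equation}
with the constants of that lemma. Letting $k\to\infty$ along each parity gives $C^{-1}\le A_+\pm A_-\le C$. Lemma~\ref{lem:laplace} now gives (a) and (b). Lemma~\ref{lem:fixed} turns (a) into (c). It turns (b) into (d), because $D\to\infty$ when $v<1$. \qed

\subsection{Proof of Corollary~\ref{cor:rkhs}}
If two kernels have positive eigenvalues with $u_k/u_k'\to0$, the first RKHS is strictly contained in the second. Inclusion is clear. For strictness, take $\|\Pi_kf\|_{L^2}^2=u_k$ along a subsequence on which $\sum u_k/u'_k<\infty$, and $\Pi_kf=0$ elsewhere.

The first claim of (a) is \eqref{eq:compare}. The others follow from Lemmas~\ref{lem:laplace} and~\ref{lem:fixed}, since $q$ increases strictly with $v$, and $M_k\asymp k^{-d}$ when $v=1$.

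For (b), the Gaussian kernel has Taylor coefficients $e^{-2/\xi^2}(2/\xi^2)^p/p!=o(\omega_pv^p)$. By \eqref{eq:avg}, its eigenvalues are $o(M_k)$. Next put $v_\xi=4/(4+\xi^2)$ and $q_\xi=v_\xi/(1+(1-v_\xi^2)^{1/2})$. The chi-squared moment generating function gives
\[
\cK_{RGauss}=\big(1+4(1-t)/\xi^2\big)^{-d/2}=\text{const}\cdot\frac{1-q_\xi^2}{(1-2q_\xi t+q_\xi^2)^{d/2}} .
\]
The last fraction is the Poisson kernel, whose eigenvalues are exactly $q_\xi^k$ \citep[Chapter 2]{ah}. By Theorem~\ref{thm:main}(c), $u_k/q_\xi^k$ tends to $\infty$ if $v_\xi<v$, and to $0$ if $v_\xi\ge v$. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Put $\lambda=1/(\eta T)\le1$ and
\[
\cN=\sum_{k\ge0}N(d,k)\frac{u_k}{u_k+\lambda}.
\]
The first two steps are standard reductions to a covariance penalty \citep{efron} and to the effective dimension $\cN$ \citep{tzhang}. The third uses the uniformity in $v$ of Theorem~\ref{thm:main}.

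\paragraph{The gap as a trace.}
Let $\mathbf K$ be the matrix with entries $\cK(\langle\vx^{(i)},\vx^{(j)}\rangle)/m$. Its eigenvalues lie in $[0,\cK(1)]$. On the training inputs, \eqref{eq:limit} reads
\[
f_{s+1}-G_{s+1}=(I-\eta\mathbf K)(f_s-G_s)+\eta\mathbf K(z-G_s),\qquad f_0=G_0 .
\]
Hence $f_T$ equals $(I-(I-\eta\mathbf K)^T)z$ plus a term independent of the label noise, where the exponent $T$ is the number of steps. Expanding the squares gives
\[
\mathrm{Gap}=\frac{\varsigma^2}m\,\E\tr\big(I-(I-\eta\mathbf K)^T\big).
\]
For $0\le x\le1$ we have $\frac{Tx}{1+Tx}\le1-(1-x)^T\le\frac{2Tx}{1+Tx}$. So the trace lies between $\hat\cN$ and $2\hat\cN$, where $\hat\cN=\tr\big(\mathbf K(\mathbf K+\lambda)^{-1}\big)$.

\paragraph{From the sample to the population.}
Let $\Phi_i=\cK(\langle\vx^{(i)},\cdot\rangle)\in\cH_\cK$, let $\hat\Sigma=\frac1m\sum_i\Phi_i\otimes\Phi_i$, and let $\Sigma=\E\hat\Sigma$. Then $\hat\cN=\tr\big(I-\lambda(\hat\Sigma+\lambda)^{-1}\big)$, and $\cN$ is the same expression with $\Sigma$. The quantity
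\[
\langle g,P^{-1}g\rangle=\sup_f\big(2\langle g,f\rangle-\langle f,Pf\rangle\big)
\]
is convex and decreasing in the positive operator $P$. Jensen's inequality, applied to each diagonal entry in a fixed orthonormal basis, gives $\E\hat\cN\le\cN$. Also $\hat\cN\le m$.

By the addition formula $\sum_jY_{k,j}(\vx)^2=N(d,k)$, we have $\langle\Phi_1,(\Sigma+\lambda)^{-1}\Phi_1\rangle=\cN$ for every $\vx^{(1)}$. Jensen's inequality given $\vx^{(1)}$ and the Sherman--Morrison formula yield
\[
\E\hat\cN=\E\langle\Phi_1,(\hat\Sigma+\lambda)^{-1}\Phi_1\rangle
\ge\E\Big\langle\Phi_1,\Big(\tfrac1m\Phi_1\otimes\Phi_1+\Sigma+\lambda\Big)^{-1}\Phi_1\Big\rangle=\frac{m\cN}{m+\cN}.
\]
Therefore $\mathrm{Gap}\asymp\varsigma^2\min\{1,\cN/m\}$, with absolute constants.

\paragraph{The effective dimension.}
It remains to show that $\cN\asymp R^{d-1}$. We have $\log(1/q)=\operatorname{artanh}\eps\in[\eps,\Lambda^2\eps]$. By Theorem~\ref{thm:main}(c), for $k\ge1$,
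\[
c\,k^{-d}e^{-\Lambda^2\eps k}\le u_k\le C\,k^{-d}e^{-\eps k/2}.
\]
Also $u_0\ge c$, by \eqref{eq:compare} and $M_0\ge1$. The definition of $R$ gives $R\ge\log2$ and $\lambda^{-1/d}=(e^{\eps R}-1)/\eps$, read as $R$ when $\eps=0$. Since $e^{x/2}\le(e^x-1)/x\le e^x$ for $x>0$,
\[
R^{-d}e^{-d\eps R}\le\lambda\le R^{-d}e^{-d\eps R/2}.
\]
Hence $u_k\ge c\lambda$ for $0\le k\le R/\Lambda^2$, and $u_k\le C\lambda(R/k)^d$ for $k\ge2dR$. Finally, $N(d,k)\asymp(1+k)^{d-2}$, so
\[
c'\sum_{0\le k\le R/\Lambda^2}(1+k)^{d-2}\le\cN\le C'\sum_{0\le k<2dR}(1+k)^{d-2}+C'R^d\sum_{k\ge2dR}k^{-2}.
\]
Both sides have order $R^{d-1}$. \qed

\end{document}
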